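# Variance reduction by random transmission times in an optimally tuned network control system

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Network Control System (NCS), the plant holds its input between transmissions. Random transmission times are known to lower the steady-state variance for some fixed gains. Here we ask how much of this benefit remains when the gain is optimized and the competitor is the best periodic schedule that transmits no more often. We consider linear plants with additive disturbance, state feedback, and independent, identically distributed transmission intervals. For plants of order $n$ with all poles on the imaginary axis and a noiseless channel, the largest possible reduction factor lies between $n^{(1-o(1))n}$ and $n^{(6+o(1))n}$. For scalar plants there is no benefit, even with channel noise. For stable plants of order three with a noiseless channel, the factor is unbounded.

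## I. INTRODUCTION

When a feedback loop is closed over a shared network, the times at which the input is refreshed are often random. This randomness is usually regarded as harmful. However, Kushner and Tobias [2] found loops that are stabilized by jitter. Soltani and Singh [1] computed the moments of an NCS with renewal transmissions, and observed that more random intervals can reduce the variance caused by disturbance. Their example is a scalar plant with a fixed gain that acts as positive feedback. This raises the question of whether randomness only offsets a poor gain, or can improve on the best periodic design.

Previous work shows how to optimize the controller for a given interval distribution [3], [4], and how the cost depends on that distribution [5]. Even spacing is known to minimize the $H_2$ cost at a given average rate when the input may vary between samples. Mirkin [6] proved this with a freely designed hold and sampler, and Antunes and Hespanha [7] proved a discrete-time version. With a zero-order hold, Bini and Buttazzo [8] optimized the sampling pattern for a deterministic transient. It is also classical that isolated periods destroy controllability [9]. Such a period can be avoided by lengthening it slightly, so a fair comparison must optimize the period as well as the gain. We know of no earlier bounds for this comparison.

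Here we show that the answer depends on damping. For undamped plants and a noiseless channel, the benefit of randomness is bounded in terms of the order $n$ alone, and its largest value is $e^{\Theta(n\log n)}$. With damping it is unbounded at order three, although it is absent at order one. Our examples use two old ideas, alias-free random sampling [10] and the cancellation of vibrations by timed steps [11]. The upper bound converts any randomly timed controller into a periodic one.

Section II formulates the problem. Section III treats undamped plants, and Section IV treats scalar and damped plants. Section V concludes, and the proofs are in the Appendix.

## II. OPTIMAL STOCHASTIC CONTROL OF LINEAR SYSTEMS

Let the state $x\in\mathbb R^n$ and the input $u\in\mathbb R^m$ satisfy

$$dx=(Ax+Bu)\,dt+C\,dw,\qquad u(t)=Kx(t_s)+\eta_s\quad\text{for } t_s\le t<t_{s+1}.\tag{1}$$

Here $w$ is a standard Wiener process. The channel errors $\eta_s$ are independent and identically distributed (iid), with mean zero and covariance $\Sigma$. The intervals $T_s=t_s-t_{s-1}$ are iid with law $f$ on $(0,\infty)$. These three sources of noise are independent.

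This is the model of [1] without state-dependent disturbance. Variables are measured from the desired equilibrium, so the mean is set by a constant offset and $K$ is free.

Let $\langle\cdot\rangle$ denote expectation. Given weights $Q,R\succeq0$, put

$$y=\begin{bmatrix}x\\u\end{bmatrix},\qquad A_y=\begin{bmatrix}A&B\\0&0\end{bmatrix},\qquad H=\begin{bmatrix}Q^{1/2}&0\\0&R^{1/2}\end{bmatrix}.$$

Throughout, laws are assumed to satisfy

$$\Big\langle T\int_0^T\|e^{A_yt}\|^2dt\Big\rangle<\infty.\tag{2}$$

This holds for every law of bounded support. It implies that $\mu=\langle T\rangle$ and $\langle\|e^{A_yT}\|^2\rangle$ are finite.

In steady state the transmissions form a stationary renewal process of intensity $1/\mu$. The first transmission time $t_1>0$ then has density

$$p(\tau)=\Pr(T>\tau)/\mu\le1/\mu.\tag{3}$$

A gain is *stabilizing* if, without disturbance and channel noise, $\langle|x(t_s)|^2\rangle$ decays geometrically from every initial state. Define the steady-state weighted variance and its optimum by

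$$V(K,f)=\langle x^\top Qx+u^\top Ru\rangle,\qquad V(f)=\inf_{K\text{ stabilizing}}V(K,f),$$

with $\inf\emptyset=\infty$. Equivalently, $V(K,f)$ is the steady-state expected cost of one interval divided by $\mu$.

We write $V_h$ for $V(f)$ when $T\equiv h$. The *benefit of randomness* is

$$\frac{\inf_{h\ge\mu}V_h}{V(f)}.\tag{4}$$

## III. STEADY-STATE VARIANCE OF NCS

In this section $\Sigma=0$.

### A. Variance as the energy of a response

A *held response* from $x_0$ is a solution of $\dot x=Ax+Bu$, $x(0)=x_0$, with the following properties:

- The input is zero on $[0,t_1)$.
- On $[t_s,t_{s+1})$ it is a constant determined by $t_1,\dots,t_s$.
- $\langle\int_0^\infty|y|^2dt\rangle<\infty$.

Its *energy* is $\mathcal E=\langle\int_0^\infty|Hy|^2dt\rangle$. The next lemma is standard linear-quadratic theory (compare [3]), and Appendix A gives a proof.

**Lemma 1.**

*(a) If $K$ is stabilizing, its noise-free responses are held responses. Moreover, $V(K,f)$ is the sum of the energies of its responses from the columns of $C$.*

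*(b) If a stabilizing gain exists, then $V(f)$ is at most the sum of the energies of any held responses from the columns of $C$.*

### B. A limit on the benefit for undamped plants

Call the plant *undamped* if every eigenvalue of $A$ lies on the imaginary axis. Jordan blocks are allowed, so this includes integrator chains as well as lossless structures.

**Theorem 1.** *There is an absolute constant $c_0$ with the following property. For every undamped $A$ of order $n$ and every $\mu>0$, there is a period $h\in[\mu,2\mu]$ such that*

$$V_h\le\big(c_0(n+1)\big)^{6(n+1)}\,V(f)$$

*for all $B,C,Q,R$ and all laws $f$ of mean $\mu$. The period depends only on $\mu$ and the eigenvalues of $A$.*

The factor does not depend on the frequencies, the number of inputs, the weights, or how close the plant is to being uncontrollable.

The proof, in Appendix B, first bounds the jumps of the input by the cost. It then averages the response over the transmission times, and moves the averaged jumps to a periodic grid by polynomial interpolation.

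### C. An undamped plant with superexponential benefit

Let one input drive a chain of $N$ integrators and $k$ oscillators:

$$z^{(N)}=u,\qquad d\xi_j=ij\omega(\xi_j+\varepsilon u)\,dt+\sqrt\varepsilon\,dw_j,\quad j=1,\dots,k.\tag{5}$$

Each $\xi_j\in\mathbb C$ counts as two real states, so $n=N+2k$. The $w_j$ are independent real Wiener processes. The cost is $z^2+\sum_j|\xi_j|^2$.

Let $T=1+\beta U$, where $U$ has the triangular density on $[-1,1]$, and set $\omega=2\pi/\beta$.

**Theorem 2.** *For all $N,k\ge1$ and all sufficiently small $\varepsilon,\beta>0$, the plant (5) satisfies*

$$V(f)\le3k,\qquad V_h\ge\Big(\frac{k+1}{7}\Big)^{N+1}\quad\text{for every }h\ge1.$$

The proof is in Appendix C. Whatever period is chosen, one harmonic is aliased to a low frequency. Any input that damps this harmonic is then amplified by the integrators. Jitter makes the sampled phases independent, so the damping signal is white and its effect on the chain can be cancelled cheaply. The jitter may be arbitrarily small, provided the oscillators are correspondingly fast.

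Taking $k=\lfloor n/\log n\rfloor$ and $N=n-2k$, the two theorems give our main result.

**Corollary.** *Let $\Gamma_n$ be the supremum of (4) over undamped plants of order $n$ with $\Sigma=0$, all weights, and all laws with $0<V(f)<\infty$. Then*

$$(1-o(1))\,n\log n\le\log\Gamma_n\le(6+o(1))\,n\log n .$$

## IV. LOW-ORDER NETWORK CONTROL SYSTEMS

### A. The scalar system

Consider the scalar plant of [1], $dx=(ax+bu)\,dt+c\,dw$ with $b\ne0$. Let the channel variance be $\sigma^2\ge0$ and the cost be $x^2+ru^2$, where $r\ge0$.

**Theorem 3.** *Every law $f$ of mean $\mu$ satisfies $V(f)\ge V_\mu$. The inequality is strict if $c\neq0$ and $T$ is not constant.*

The proof is in Appendix D. Thus the reduction observed in [1] disappears when the gain is free to minimize the variance.

### B. Damped examples with three and four states

Let an actuator with state $\xi\in\mathbb R^l$ follow a slowly drifting reference $\zeta$:

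$$d\zeta=-\varepsilon\zeta\,dt+\sqrt\varepsilon\,dw,\qquad \dot\xi=A_a(\xi-e_1u).\tag{6}$$

Here $e_1$ is the first unit vector. The cost is $(\zeta-\xi_1)^2+\varepsilon^{-2}\xi_l^2$, which penalizes tracking error and actuator transients. We take either

$$A_a=\begin{bmatrix}-1&-\omega\\ \omega&-1\end{bmatrix}\ \ (\omega\ge\pi)\qquad\text{or}\qquad A_a=\begin{bmatrix}0&1&0\\0&0&1\\-1&-3&-3\end{bmatrix}.\tag{7}$$

The first choice gives a stable plant of order three. The second gives a plant of order four whose poles are all real and negative.

**Theorem 4.** *Let $\Sigma=0$ and $M\ge1$. For either form in (7), there are parameter values and a law $f$ with a continuous density of bounded support such that*

$$V(f)\le V_h/M\qquad\text{for every }h\ge\langle T\rangle/M .$$

Thus the random schedule wins by a factor $M$ even against periodic schedules that transmit $M$ times as often. It consists of rapid bursts separated by rare long pauses. Within a burst, the transients of successive steps cancel. The proof is in Appendix E.

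Singular weights are not essential in Theorems 2 and 4. Adding a small multiple of the identity to $Q$ or $R$ cannot decrease any $V_h$, and it changes the cost of a fixed stabilizing gain by an arbitrarily small amount.

## V. CONCLUSION

We compared renewal and periodic transmissions with the gain optimized for each. Randomness gives no benefit for scalar plants. With a noiseless channel, its largest benefit is $e^{\Theta(n\log n)}$ for undamped plants of order $n$, and is unbounded for stable plants of order three. The comparison is with evenly spaced transmissions, and we make no claim against deterministic uneven schedules.

The constant in the exponent remains open. So does the question of whether the benefit is bounded over all plants of order two.

## APPENDIX

Below, $\|\cdot\|_2$ is the norm of $L^2(0,\infty)$, and $\Delta u_s$ is the jump of $u$ at $t_s$.

### A. Proof of Lemma 1

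(a) Square integrability follows from (2), (3) and geometric decay. Given the transmission times, the loop is linear with a transition matrix $\Psi$, and its steady state is

$$y(0)=\int_{-\infty}^0\Psi(0,t)\begin{bmatrix}C\\0\end{bmatrix}dw(t).$$

By stationarity, $\Psi(0,-t)$ has the law of $\Psi(t,0)$. The Itô isometry gives the claim.

(b) Fix $\epsilon>0$. For the noise-free motion over one interval, define

$$x^\top\mathcal R(P)x=\min_u\Big\langle\int_0^T(|Hy|^2+\epsilon|y|^2)\,dt+x(T)^\top Px(T)\Big\rangle .$$

The iterates $\mathcal R^j(0)$ increase. By dynamic programming, each is a lower bound for the perturbed cost of any nonanticipating input started at a transmission. A stabilizing gain has finite cost, so the iterates converge to a fixed point $P$.

The minimizer at $P$ is linear, $u=Kx$. The one-interval cost is positive definite, so $x^\top Px$ is a strict Lyapunov function. Hence $K$ is stabilizing and attains the lower bound $x^\top Px$. All held responses from a given state agree before $t_1$. Apply (a) and let $\epsilon\to0$. ∎

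### B. Proof of Theorem 1

Rescale time so that $\mu=1$, and put $d=n+1$. Let $i\omega_1,\dots,i\omega_d$ be the eigenvalues of $A$, with multiplicity, together with one additional zero. The polynomial $\prod_j(\lambda-i\omega_j)$ annihilates $A_y$.

**Step 1: choice of the period.** We show that there is $h\in[1,2]$ such that, for every $\theta\in[0,h]$,

$$e^{A_y\theta}=\sum_{j=0}^{d-1}\gamma_j(\theta)e^{-jhA_y},\qquad \sum_j|\gamma_j(\theta)|\le\kappa:=(48d^2)^d,\tag{8}$$

with real continuous coefficients $\gamma_j$.

Let $\alpha=1/(3d^2)$. For $\Omega\ge1$, the set of $h\in[1,2]$ with $\operatorname{dist}(\Omega h,2\pi\mathbb Z)<\alpha$ has measure at most

$$\frac{2\alpha}{\Omega}\Big(\frac{\Omega}{2\pi}+2\Big)<5\alpha.$$

There are fewer than $d^2/2$ pairs of frequencies. Hence some $h\in[1,2]$ satisfies

$$\operatorname{dist}\big((\omega_j-\omega_l)h,\,2\pi\mathbb Z\big)\ge\alpha\quad\text{whenever }|\omega_j-\omega_l|\ge1.\tag{9}$$

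Put $z_j=e^{-i\omega_jh}$ and $\rho=\alpha/4$. On the disc $|z-z_j|<\rho$, define a logarithm of $z$ by

$$L(z)=-i\omega_jh+\operatorname{Log}(z/z_j).$$

If two discs meet, their centres are at angular distance less than $\alpha$, so (9) gives $|\omega_j-\omega_l|<1$. The two logarithms then differ by less than $2+\pi<2\pi$, and therefore agree. Thus $F=e^{-\theta L/h}$ is analytic on the union of the discs, and $|F|\le2$ there.

Apply Cauchy's formula on the boundary of the union of the discs of radius $\rho/2$. This boundary has length at most $d\pi\rho$ and stays at distance at least $\rho/2$ from every node. The divided differences therefore satisfy

$$|F[z_1,\dots,z_{j+1}]|\le2d(2/\rho)^j.$$

The coefficients of $\prod_{l\le j}(z-z_l)$ have absolute sum at most $2^j$. By Newton's formula, the coefficients of the Hermite interpolant $q$ of $F$ have absolute sum at most $2d^2(4/\rho)^{d-1}\le\kappa$.

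Near each $i\omega_j$ we have $F(e^{-h\lambda})=e^{\theta\lambda}$. So $q(e^{-h\lambda})-e^{\theta\lambda}$ vanishes there to at least the multiplicity of $i\omega_j$, and $q(e^{-hA_y})=e^{\theta A_y}$. Taking real parts gives (8).

**Step 2: the energy bounds the jumps.** We use the Turán–Nazarov inequality [12]. If $g$ is a linear combination of $d$ exponentials with imaginary exponents, $I$ is an interval, and $E\subset I$ has positive measure, then

$$\sup_I|g|\le(c_1|I|/|E|)^{d-1}\sup_E|g|,$$

where $c_1$ is absolute. By perturbing repeated frequencies, the inequality also holds for each component $g$ of $He^{A_yt}y$.

Define the seminorm

$$W(y)=\max_{0\le t\le2d}|He^{A_yt}y|.$$

For $S\ge1/2$, take $I=[0,S+2d]$. Let $E$ be the part of $[0,S]$ where $|g|^2$ is at most twice its average over $[0,S]$, so that $|E|\ge S/2$. Summing over components gives

$$S\,W(e^{A_yt}y)^2\le\Lambda\int_0^S|He^{A_yr}y|^2dr\qquad(0\le t\le S),\tag{10}$$

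where $\Lambda=2\big(c_1(8d+2)\big)^{2d-2}$.

Now let $S$ be either $T$ or $t_1$, and write $\ell(y)=\langle\int_0^S|He^{A_yr}y|^2dr\rangle$. In both cases

$$\langle S\,\mathbf 1_{S\ge1/2}\rangle\ge1/4.$$

For $T$ this follows from $\langle T\rangle=1$, and for $t_1$ from (3). Averaging (10) gives

$$W(e^{A_yt}y)^2\le4\Lambda\ell(y)\qquad(0\le t\le1/2).\tag{11}$$

Using (11) when $S<1/2$, and (10) with $t=S$ otherwise, we obtain

$$\langle W(e^{A_yS}y)^2\rangle\le6\Lambda\ell(y).\tag{12}$$

We may assume that $f$ has a stabilizing gain $K$. Let $y(t)$ be its response from any $x_0$, with energy $\mathcal E$ and jumps $\Delta_s=y(t_s^+)-y(t_s^-)$. Each interval is independent of the state at its start. So (11) bounds $W(y(t_s^+))^2$, (12) bounds the mean of $W(y(t_s^-))^2$, and summation gives

$$\sum_s\langle W(\Delta_s)^2\rangle\le20\Lambda\mathcal E.\tag{13}$$

**Step 3: averaging over the transmission times.** Let $p_s$ be the density of $t_s$. The intensity is one, so $\sum_sp_s=1$ almost everywhere. Put

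$$\nu(t)=\sum_sp_s(t)\,\langle\Delta_s\mid t_s=t\rangle .$$

The $x$-component of $\nu$ is zero, and

$$\langle y(t)\rangle=e^{A_yt}y(0)+\int_0^te^{A_y(t-r)}\nu(r)\,dr.\tag{14}$$

Jensen's inequality and (13) give

$$\|H\langle y\rangle\|_2^2\le\mathcal E,\qquad \|W(\nu)\|_2^2\le20\Lambda\mathcal E.$$

**Step 4: moving the jumps to a grid.** Take a grid of period $h$ with any phase. Let $\theta(r)\in[0,h]$ be the wait from time $r$ to the next grid point, and put $r_j=r+\theta(r)+jh$ for $0\le j<d$. Define

$$\tilde y(t)=e^{A_yt}y(0)+\int_0^t\sum_{j:\,r_j\le t}\gamma_j(\theta(r))\,e^{A_y(t-r_j)}\nu(r)\,dr.$$

This is a plant trajectory whose input changes only at grid points.

If $t-r\ge2d$, all $d$ terms are present, and by (8) the integrand equals that of (14). Hence

$$|H\tilde y(t)-H\langle y(t)\rangle|\le(1+\kappa)\int_{\max(0,t-2d)}^tW(\nu(r))\,dr.$$

Young's inequality yields

$$\|H\tilde y\|_2^2\le\big(1+2d(1+\kappa)\sqrt{20\Lambda}\big)^2\mathcal E\le(c_0d)^{6d}\mathcal E.\tag{15}$$

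The construction does not depend on $H$. Using (15) with $H=I$ shows that $\tilde y$ is square integrable, uniformly in the phase. It is therefore a held response for period $h$, and its sampled states tend to zero.

Since $x_0$ is arbitrary and $e^{At}$ is invertible, every state of the sampled plant can be driven to zero asymptotically. So a stabilizing gain exists for period $h$. Lemma 1 and (15) now give $V_h\le(c_0d)^{6d}V(K,f)$. Take the infimum over $K$. ∎

### C. Proof of Theorem 2

**Periodic transmissions.** Put $\alpha=(7/(k+1))^{N+1}$ and $\gamma=\varepsilon\alpha$. Take $\varepsilon$ small enough that $\gamma\le1/(k+1)$.

Fix $h\ge1$. By Dirichlet's approximation theorem, there is $j\in\{1,\dots,k\}$ such that $j\omega h$ is within $2\pi/(k+1)$ of $2\pi\mathbb Z$. So $\lambda_0=\gamma+ij\omega$ is congruent modulo $2\pi i/h$ to a point $\lambda_1$ with

$$\operatorname{Re}\lambda_1=\gamma,\qquad|\lambda_1|\le7/(k+1).$$

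Consider the response of any stabilizing gain from $\xi_j(0)=\sqrt\varepsilon$, with all other states zero and any phase $t_1$. Let hats denote Laplace transforms. The function

$$\lambda\hat u(\lambda)=\sum_s\Delta u_s\,e^{-\lambda t_s}$$

has the same modulus at $\lambda_0$ and $\lambda_1$. Since $\hat u(\lambda)=\lambda^N\hat z(\lambda)$, it follows that

$$|\lambda_0\hat u(\lambda_0)|\le\alpha|\hat z(\lambda_1)|.$$

Equation (5) also gives $\gamma\hat\xi_j(\lambda_0)=\sqrt\varepsilon+ij\omega\varepsilon\hat u(\lambda_0)$. By the Cauchy–Schwarz inequality,

$$\sqrt\varepsilon\le\gamma\big(|\hat\xi_j(\lambda_0)|+|\hat z(\lambda_1)|\big)\le\sqrt{\gamma/2}\,\big(\|\xi_j\|_2+\|z\|_2\big).$$

Thus $\|\xi_j\|_2^2+\|z\|_2^2\ge\varepsilon/\gamma=1/\alpha$. Lemma 1(a) gives $V_h\ge1/\alpha$.

**Random transmissions.** Write $Z=(z,\dots,z^{(N-1)})$. Let $K_0$ be the deadbeat gain of the chain at period one. Under $u=K_0Z+v$, its samples at that period obey

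$$Z^+=FZ+Gv,\qquad F^N=0.$$

The response $z$ from rest to a single unit value of $v$ is a $C^{N-1}$ spline of degree $N$ with integer knots. It is supported on $[0,N+1]$ and equals $t^N/N!$ on $[0,1]$. It is therefore the cardinal B-spline $b$, which satisfies $0\le b\le1$ and $\int b=1$ [13]. In particular $\int b^2\le1$.

Use the gain

$$u=K_0Z+v,\qquad v=-\sum_j\operatorname{Re}\xi_j.$$

Without disturbance, $\xi_j(t)=e^{ij\omega t}(\xi_j+\varepsilon u)-\varepsilon u$ within an interval. The angle $\phi=\omega T$ is exactly uniform modulo $2\pi$, so

$$\langle|\xi(T)|^2\rangle-|\xi|^2=-2\varepsilon uv+2k\varepsilon^2u^2.\tag{16}$$

For a real quadratic form $q$ in $(Z,\xi)$, let $\mathcal Lq$ be its expected value after one noise-free interval. Let $\ell$ be the expected cost of that interval. As $(\varepsilon,\beta)\to0$, we have

$$\ell\to\ell_0=\int_0^1z^2dt+|\xi|^2,\qquad\mathcal L\to\mathcal L_0,$$

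where $\mathcal L_0$ belongs to the recursion

$$Z^+=FZ+Gv,\qquad\xi_j^+=e^{ij\phi}\xi_j,$$

with a new independent uniform $\phi$ at each step.

In this recursion $|\xi|$ is constant. The values $v_1,v_2,\dots$ are martingale differences of variance $|\xi|^2/2$, because distinct harmonics are orthogonal. By step $N+1$ the chain has forgotten $Z_0$ and $v_0$, and

$$z(t)=\sum_{s=1}^{N+1}v_s\,b(t-s)\qquad(N+1\le t\le N+2).$$

Consequently

$$\mathcal L_0^{N+1}\ell_0\le\tfrac32|\xi|^2,\qquad\mathcal L_0^{N+1}(uv)=\tfrac12|\xi|^2,$$

and $\mathcal L_0^{N+1}|Z|^2$ is a constant multiple of $|\xi|^2$.

For a small fixed $\chi>0$, the form $\psi=\ell_0-4uv+\chi|Z|^2$ therefore satisfies $\mathcal L_0^{N+1}\psi\le-|\xi|^2/4$. With $Y_0=\sum_{s=0}^N\mathcal L_0^s\psi$, telescoping gives

$$\ell_0-4uv+\mathcal L_0Y_0-Y_0\le-\chi|Z|^2-\tfrac14|\xi|^2.\tag{17}$$

Set $Y=Y_0+(2/\varepsilon)|\xi|^2$. Since $Y_0(Z,0)\ge\chi|Z|^2$, the form $Y$ is positive definite for small $\varepsilon$. By (16),

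$$\ell+\mathcal LY-Y=\ell-4uv+4k\varepsilon u^2+\mathcal LY_0-Y_0.$$

By (17) and continuity, this is negative definite for small $\varepsilon$ and $\beta$. Hence the gain is stabilizing.

Within an interval, the disturbance adds to $\xi$ a conditionally centred term $\tilde\xi(t)$ of mean square $k\varepsilon t$. In the steady state at transmission times,

$$\langle\ell\rangle\le\langle Y-\mathcal LY\rangle=\langle Y(0,\tilde\xi(T))\rangle=2k+O(\varepsilon).$$

Therefore $V(K,f)=\langle\ell\rangle+k\varepsilon\langle T^2\rangle/2\le3k$ for small $\varepsilon$. ∎

### D. Proof of Theorem 3

Rescale the input so that $b=1$. Put

$$G(t)=\int_0^te^{at'}dt',\qquad S(t)=\int_0^te^{2at'}dt'.$$

At period $\mu$, the sampled plant is controllable and the one-interval cost is positive definite in $(x,u)$. So the optimal noise-free cost from a transmission is $Px^2$ with $P>0$, and a stabilizing gain attains it. With this $P$, define

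$$F_f(x,u)=\Big\langle\int_0^T(x(t)^2+ru^2)\,dt+Px(T)^2\Big\rangle-Px^2.$$

Bellman's equation says that $F_f\ge0$ when $T\equiv\mu$. We claim that $F_f\ge0$ for every law of mean $\mu$.

For $a\ne0$, put $v=u/a$ and $z=x+v$. Then $x(t)=e^{at}z-v$, and

$$F_f=(1+2aP)\langle S(T)\rangle z^2-2(1+aP)\langle G(T)\rangle zv+(1+ra^2)\mu v^2.$$

Nonnegativity in the periodic case forces $1+2aP\ge0$. Equality would leave a nonzero cross term with no $z^2$ term, which is impossible. Thus $1+2aP>0$, and also $1+aP>0$.

The function $G(t)^2/S(t)=(2/a)\tanh(at/2)$ is concave for $t>0$. The Cauchy–Schwarz and Jensen inequalities give

$$\frac{\langle G(T)\rangle^2}{\langle S(T)\rangle}\le\Big\langle\frac{G(T)^2}{S(T)}\Big\rangle\le\frac{G(\mu)^2}{S(\mu)}.$$

So the discriminant condition for $F_f\ge0$ follows from the periodic one.

For $a=0$, let $\tau$ have the density (3). Then

$$F_f/\mu=\big(x+(\langle\tau\rangle+P)u\big)^2+\big(\operatorname{var}\tau+r-P^2\big)u^2.$$

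A density bounded by $1/\mu$ has variance at least $\mu^2/12$, which is the periodic value. This proves the claim.

Let a stabilizing gain $K$ have noise-free cost $P_Kx^2$ from a transmission, under the law $f$. Summing $F_f\ge0$ along its trajectory gives $P_K\ge P$. Adding the contributions of the noise that enters during one interval gives

$$\mu V(K,f)=c^2\Big\langle\int_0^TS\,dt+P_KS(T)\Big\rangle+\sigma^2\Big\langle rT+\int_0^TG^2dt+P_KG(T)^2\Big\rangle.$$

Replacing $P_K$ by $P$ cannot increase the right side. The two functions of $T$ inside the expectations then have second derivatives

$$(1+2aP)e^{2aT}>0,\qquad 2(1+aP)G(T)e^{aT}+2Pe^{2aT}>0.$$

Jensen's inequality gives $V(K,f)\ge V_\mu$. If $c\neq0$ and $T$ is not constant, the Jensen gap is positive and independent of $K$. ∎

### E. Proof of Theorem 4

Set $\mu=M$ and take $\varepsilon\le1$. We show that $V_h$ is bounded below by a positive absolute constant for all $h\ge1$, while $V(f)$ can be made arbitrarily small.

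After rescaling the response in Lemma 1 so that $\zeta(0)=1$, the relevant energy is the expectation of

$$E=\varepsilon\|e^{-\varepsilon t}-\xi_1\|_2^2+\varepsilon^{-1}\|\xi_l\|_2^2.$$

The transient $v=\xi-e_1u$ satisfies $v_l=\xi_l$ and

$$v(t)=-\sum_{t_s\le t}\Delta u_s\,e^{A_a(t-t_s)}e_1.\tag{18}$$

For both matrices in (7), there is an absolute constant $c_2\ge1$ such that

$$\|e^{A_at}\|\le c_2e^{-t/2},\qquad|v|^2\le c_2\int_0^1(e^{A_at}v)_l^2\,dt\quad\text{for all }v.\tag{19}$$

For the first matrix, the second inequality follows from $\int_0^1\sin^2(\omega t+\phi)\,dt\ge\frac12-\frac1{2\pi}$. For the second matrix, it follows from observability of the last coordinate.

**Periodic transmissions.** Fix $h\ge1$ and any phase. By (19),

$$\sum_s|v(t_s^+)|^2\le c_2\varepsilon E,\qquad|\Delta u_s|\le|v(t_s^+)|+c_2|v(t_{s-1}^+)|,$$

where the last term is absent for $s=1$. At most $2/\varepsilon$ transmissions occur in $[0,1/\varepsilon]$. On that interval,

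$$|\xi_1|\le|u|+|v|\le3c_2\sum_{t_s\le1/\varepsilon}|v(t_s^+)|\le3c_2\sqrt{2c_2E}.$$

The tracking term then gives $\sqrt E\ge e^{-1}-3c_2\sqrt{2c_2E}$. Hence $V_h\ge c_3$ for an absolute constant $c_3>0$.

**Random transmissions.** Fix $\delta>0$. Choose a smooth function $\varphi$ with compact support in $(0,\infty)$ such that

$$\int_0^\infty\big(e^{-t}-\varphi(t/\mu)\big)^2dt\le\delta.$$

Let $T=\theta\in(0,1)$ with probability $1-q$, and $T=\theta+(\mu-\theta)/q$ otherwise, so that $\langle T\rangle=\mu$. For the first matrix in (7), set $\omega=\pi/\theta$. Apply the input $u=\varphi(\varepsilon s)$ after the $s$th transmission. This defines a held response.

As $\varepsilon\to0$, the law of large numbers gives $u(t/\varepsilon)\to\varphi(t/\mu)$ almost surely. Also

$$\varepsilon\langle\|u\|_2^2\rangle=\mu\varepsilon\sum_s\varphi(\varepsilon s)^2\to\mu\|\varphi\|_2^2.$$

Expanding the square and applying dominated convergence to the cross term gives

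$$\lim_{\varepsilon\to0}\varepsilon\langle\|e^{-\varepsilon t}-u\|_2^2\rangle\le\delta.\tag{20}$$

Let $g(t)$ be the $i$th coordinate of $e^{A_at}e_1$. For independent copies $T_1,T_2,\dots$ of $T$, put

$$\rho(t)=\int_0^\infty g(r)g(r+t)\,dr,\qquad\rho_j=\langle\rho(T_1+\dots+T_j)\rangle,\qquad\rho_0=\rho(0).$$

By (19), $|\rho_j|\le c_2^2e^{-j\theta/2}$. For each $j$, the sum $\varepsilon^{-1}\sum_s\Delta u_s\Delta u_{s+j}$ is bounded in modulus by $\|\varphi'\|_2^2$ and converges to $\|\varphi'\|_2^2$. So (18) and dominated convergence give

$$\lim_{\varepsilon\to0}\varepsilon^{-1}\langle\|v_i\|_2^2\rangle=\|\varphi'\|_2^2\sum_{j\in\mathbb Z}\rho_{|j|}.\tag{21}$$

Taking $i=1$ shows that (20) also holds with $\xi_1$ in place of $u$.

Now take $i=l$ and let $q\to0$. By dominated convergence, the sum in (21) tends to

$$\sum_{j\in\mathbb Z}\rho(|j|\theta)=\int_0^\theta\Big(\sum_{j\ge0}g(t+j\theta)\Big)^2dt.\tag{22}$$

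The inner sum is bounded by an absolute constant:

- For the first matrix, $g(t)=e^{-t}\sin\omega t$, and the sum equals $g(t)/(1+e^{-\theta})$.
- For the second, $g(t)=(t^2/2-t)e^{-t}$ has integral zero. Comparing each term with the average of $g$ on $[j\theta,(j+1)\theta]$ bounds the sum by the total variation of $g$.

Thus (22) is $O(\theta)$. Choosing first $\theta$, then $q$, then $\varepsilon$ small makes $\langle E\rangle<2\delta$. The gain zero is stabilizing, so Lemma 1(b) provides a stabilizing $K$ with $V(K,f)<2\delta$.

Finally, replace the two atoms of $f$ by narrow continuous bumps with the same means. The stability and cost of this fixed gain depend continuously on finitely many expectations of continuous functions of $T$. So $K$ remains stabilizing and $V(K,f)<2\delta$ persists. Take $\delta=c_3/(2M)$. ∎
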